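# HONEST EMPIRICAL LIKELIHOOD CONFIDENCE REGIONS FOR NONPARAMETRIC REGRESSION: A SHORT PROOF AND A CORRECTED NORMALIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the honesty theorem of Zhu, Lin, and Chen (2010) for an empirical likelihood (EL) confidence region in series regression, after correcting two normalizing factors. We assume, as they do, a bounded response, a uniformly bounded basis, and a shape matrix with eigenvalues bounded away from zero and infinity. The number of terms satisfies $N\to\infty$ and $N^3/n\to0$. One least-squares fit bounds the EL ratio from both sides, so no Lagrange multiplier, convex hull argument, or high-dimensional EL theorem is needed. Chebyshev's inequality completes the proof when the radius is built from a valid variance bound. The original numerical coefficients give half of that bound, and the martingale central limit theorem shows that they also suffice. The uncorrected region is honest when the parameter space is all of $l_2$, but its coverage tends to zero when the maximal squared truncation bias is $o(N/n)$.

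*Key words and phrases:* Confidence region, empirical likelihood, Euclidean likelihood, honesty, nonparametric regression.

## 1. Introduction

Empirical likelihood (EL), introduced by Owen (1988, 1990), turns an estimating equation into a confidence region whose shape comes from the sample. Most of its theory rests on approximating the log-EL ratio by a quadratic form. The standard argument places the origin inside a convex hull, solves for a Lagrange multiplier, bounds and linearizes that multiplier, and then expands the logarithm; see Owen (2001). Hjort, McKeague, and Van Keilegom (2009) and Chen, Peng, and Qin (2009) treated a growing number of constraints. Peng and Schick (2013, Lemma 5.2) turned the standard argument into deterministic inequalities. Recently, Shen and Xu (2026) obtained a third-order expansion under sub-Gaussian conditions, again through the multiplier.

A confidence region is honest if its asymptotic coverage holds uniformly over the model (Li (1989)). Robins and van der Vaart (2006) constructed honest regions by splitting the sample and estimating the loss with a U-statistic. Zhu, Lin, and Chen (2010), hereafter ZLC, combined this construction with EL. Their main result, Theorem 3.1, asserts that the resulting region is honest. Its proof imports the quadratic approximation from Theorem 4.1 of Hjort, McKeague, and Van Keilegom (2009), establishes honesty of an auxiliary ellipsoidal region, and removes the approximation error by an appeal to continuity. The first step needs care. At the rate $N^3/n\to0$, the imported theorem concerns estimating functions with uniformly bounded coordinates, whereas the partial sums of a bounded regression function need not be uniformly bounded.

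Our proof is direct and rests on two observations. First, regress the constant 1 on the estimating functions, and call the fitted values $u_i$. The numbers $1-u_i$, once normalized, are feasible weights and bound the EL ratio from one side. The numbers $1+u_i$ bound it from the other side by the arithmetic-geometric mean inequality. This replaces the whole multiplier analysis by a few lines. Second, a large residual can occur only where the truncation error is large. The total effect of such observations is absorbed by the bias term that the region already contains. Neither an auxiliary region nor continuity of the data is required.

Several ingredients are known. The feasible weights are those of Euclidean likelihood (Owen (2001)). The opposite bound is weak duality at the linearized multiplier; compare Remark 2.7 of Hjort, McKeague, and Van Keilegom (2009). Controlling an optimum through one Newton step is familiar from self-concordance, which Owen (2013) applied to EL computation, and the cubes of the $u_i$ appear in the expansion of Shen and Xu (2026). Our variance calculation is that of Robins and van der Vaart (2006) and ZLC, written in matrix form. The martingale treatment of quadratic forms follows Hall (1984) and Peng and Schick (2018). The closest precursor of our two-sided bound is the lemma of Peng and Schick (2013). Their inequality (5.8), applied with the worst-case size of the present estimating functions, would require $N^4/n\to0$.

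One qualification is necessary. As printed, the theorem of ZLC is false on small parameter spaces, such as the finite-dimensional ones to which they apply it. Their U-statistic has an extra factor $1/2$, and their variance formula lacks a factor equal to the size of the first subsample. We prove the theorem with exactly these two corrections, and show that neither can be omitted. We also prove the uncorrected statement for the parameter space $l_2$.

Section 2 gives the model, the region, and the conditions. Section 3 states the honesty results, and Section 4 examines the printed normalization. All proofs are in Section 5.

## 2. Model and EL-based Confidence Region

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where
$$Y=r(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \operatorname{Var}(\varepsilon\mid X)=\sigma^2(X).$$
Let $p_0=1,p_1,p_2,\ldots$ be an orthonormal basis for the distribution of $X$. Write $r=\sum_j\theta_jp_j$, with $\theta=(\theta_0,\theta_1,\ldots)'$ in a given set $\Theta\subseteq l_2$. Put $\theta_N=(\theta_0,\ldots,\theta_N)'$, $P_N=(p_0,\ldots,p_N)'$, and
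$$b^2=\sum_{j>N}\theta_j^2,\qquad B_N^2=\sup_{\theta\in\Theta}b^2\in[0,\infty],\qquad K=\|r\|_\infty^2+\|\sigma^2\|_\infty .$$
We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

Fix $0<\gamma<1$, and split the sample into parts of sizes $m=[\gamma n]$ and $L=n-m$. Define $e_i=Y_i-P_N'(X_i)\theta_N$, $Z_i=e_iP_N(X_i)$, and
$$\bar Z=\frac1m\sum_{i=1}^mZ_i,\qquad S=\frac1m\sum_{i=1}^mZ_iZ_i',\qquad \Phi=\frac1m\sum_{i=1}^mP_N(X_i)P_N'(X_i).$$
The log-EL statistic of the first subsample is
$$\ell=-2\log\sup\Big\{\prod_{i=1}^m mw_i:\ w_i\ge0,\ \sum_{i=1}^mw_i=1,\ \sum_{i=1}^mw_iZ_i=0\Big\}\in[0,\infty].\tag{2.1}$$
Its extension to the full parameter is $\ell_*=\ell+mb^2$, which ZLC denote by $-2\log\Re_*^1(\theta)$.

Let $\hat\theta_N$ be the least-squares estimator from the first subsample, and set
$$\Delta=\hat\theta_N-\theta_N=\Phi^{-1}\bar Z,\qquad M=\Phi S^{-1}\Phi,\qquad R=m\Delta'M\Delta=m\bar Z'S^{-1}\bar Z.$$
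Thus $M$ is the shape matrix $M_N^1$ of ZLC. The second subsample estimates $R$ by
$$\hat R=\frac{m}{L(L-1)}\sum_{\substack{i,k>m\\ i\ne k}}\big(\hat\theta_N-Y_iP_N(X_i)\big)'M\big(\hat\theta_N-Y_kP_N(X_k)\big).$$
The associated scale $\tau\ge0$ is given by
$$\tau^2=\frac{m^2\{(N+1)K^2\|M\|^2-(\theta_N'M\theta_N)^2\}}{L(L-1)}+\frac{2m^2\{K\Delta'M^2\Delta-(\Delta'M\theta_N)^2\}}{L}.\tag{2.2}$$

For $0<\alpha<1$, let $z_\alpha=\alpha^{-1/2}$. Given an estimate $U$ and a scale $t$, define
$$\hat C_n(U,t)=\Big\{\theta\in\Theta:\ (U-z_\alpha t)_+\le\ell_*\le\big(\sqrt{U+z_\alpha t}+2\sqrt m\,B_N\big)^2\Big\}.$$
A point at which one of these expressions is undefined is left out of the region.

The formulas printed in ZLC give $\hat C_n(\hat R/2,\tau/\sqrt m)$. However, their argument uses unbiasedness of the U-statistic, which requires $\hat R$, and their rate (3.8) corresponds to a scale of the order of $\tau$. The corrected region is therefore $\hat C_n(\hat R,\tau)$.

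The model is any family of distributions, with $\theta\in\Theta$, for which the following hold with common constants.

**(C1)** $N\to\infty$ and $N^3/n\to0$.

**(C2)** $|Y|\le A$ and $|p_j(X)|\le A$ for all $j$.

**(C3)** With probability tending to one, uniformly over the model, $\Phi$ and $S$ are invertible at the true parameter and the eigenvalues of $M$ lie in $[c_1,c_2]\subset(0,\infty)$.

These follow from the conditions of ZLC, who let $N\to\infty$ with $N=O(n^\delta)$, $\delta<1/3$. We do not use their further assumptions that $(X,Y)$ is continuous and that the estimator lies in $\Theta$. Under (C2) we take versions of $r$ and $\sigma$ bounded by $A$.

A region $\hat C_n$ is an *honest $(1-\alpha)$-confidence region* if
$$\liminf_{n\to\infty}\ \inf\ \Pr(\theta\in\hat C_n)\ge1-\alpha,$$
where the infimum runs over the model.

## 3. Honesty of the Confidence Region

### 3.1. Approximation of the EL ratio

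The first lemma is deterministic and holds in every dimension.

**Lemma 3.1.** *Let $Z_1,\ldots,Z_m$ be any vectors for which $S$ is invertible. Let $\ell$ be given by (2.1), and put $R=m\bar Z'S^{-1}\bar Z$ and $u_i=Z_i'S^{-1}\bar Z$. If $\max_i|u_i|\le1/2$, then*
$$|\ell-R|\le\frac43\sum_{i=1}^m|u_i|^3.$$

Because this bound is a sum over observations, those with large residuals can be counted separately.

**Lemma 3.2.** *Under (C1)–(C3), uniformly over the model,*
$$\ell-R=o_p(\sqrt N+mb^2).$$

The term $mb^2$ does no harm. It is added to $\ell$ in $\ell_*$, which protects the lower limit of the region, while the upper limit has an allowance of at least $4mB_N^2$.

### 3.2. Coverage properties

**Lemma 3.3.** *Assume (C2). Given a first subsample for which $\Phi$ and $S$ are invertible, $\hat R$ has mean $R$ and variance at most $2\tau^2$.*

ZLC calibrate their region by applying Chebyshev's inequality to a bound on this variance. With the bound of Lemma 3.3, their theorem reads as follows.

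**Theorem 3.1.** *Under (C1)–(C3), for every $\Theta\subseteq l_2$ and $0<\alpha<1$, $\hat C_n(\hat R,\sqrt2\,\tau)$ is an honest $(1-\alpha)$-confidence region.*

The factor 2 in Lemma 3.3 is sharp; see Example 4.1. Hence Chebyshev's inequality cannot justify the numerical coefficients in (2.2), which are those of ZLC. One more lemma shows that these coefficients can nevertheless be kept.

**Lemma 3.4.** *Assume (C1)–(C3). Hold $M$ and $\Delta$ fixed at nonrandom values such that the eigenvalues of $M$ lie in $[c_1,c_2]$ and $\|\Delta\|^2=O(N/n)$. Along any subsequence on which $\operatorname{Var}(\hat R)/\tau^2\to v$, the variable $(\hat R-R)/\tau$ converges in distribution to the centered normal law with variance $v$.*

**Theorem 3.2.** *Under (C1)–(C3), for every $\Theta\subseteq l_2$ and $0<\alpha<1$, the smaller region $\hat C_n(\hat R,\tau)$ is also an honest $(1-\alpha)$-confidence region.*

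Dropping the lower limit enlarges the region. Thus the corrected forms of the one-sided region (3.6) and the band (3.7) of ZLC are honest as well.

## 4. The Printed Normalization and an Example

The behavior of the uncorrected region depends on the bias allowance.

**Proposition 4.1.** *Assume (C1)–(C3), and let $t=\tau/\sqrt m$ or $t=\tau$. Uniformly over the model, the coverage probability of $\hat C_n(\hat R/2,t)$*

(i) *tends to one if $mB_N^2/N\to\infty$, in particular if $\Theta=l_2$, where $B_N=\infty$;*

(ii) *tends to zero if $mB_N^2/N\to0$.*

Part (i) proves the printed theorem for the space $\Theta=l_2$ of Section 2 of ZLC. Part (ii) shows that the factor $1/2$ must be removed on small spaces, whether or not the scale is corrected. The next example shows that this case occurs, and that the scale must be corrected too.

**Example 4.1.** Let $X$ be uniform on $[0,1]$, and let $p_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. Let $\varepsilon$ be independent of $X$ and uniform on $[-\sqrt3,\sqrt3]$. Take $\Theta=\{(\theta_0,0,0,\ldots)':|\theta_0|\le1\}$ and any $N$ satisfying (C1).

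Then $(X,Y)$ is continuous, (C2) and (C3) hold, and $B_N=0$. At $\theta=0$, the ratio of the conditional variance of $\hat R$ to $\tau^2$ tends to 2 in probability, and the coverage probability of $\hat C_n(\hat R,\tau/\sqrt m)$ tends to zero.

## 5. Proofs

To obtain uniformity, it suffices to argue along an arbitrary sequence of distributions in the model, one for each $n$. All quantities are evaluated at the true parameter. Those involving inverses are considered on the event in (C3).

We first record some elementary bounds. Orthonormality and (C2) give
$$EZ_i=0,\qquad \max(\|\theta_N\|^2,Ee_i^2)\le EY^2\le K\le2A^2,\qquad \|P_N(X_i)\|^2\le A^2(N+1).$$
Hence $E\|\Phi-I\|_F^2=O(N^2/n)$ and $E\|\bar Z\|^2=O(N/n)$. By (C3), the eigenvalues of $S=\Phi M^{-1}\Phi$ lie in $[1/(2c_2),2/c_1]$ with probability tending to one. Therefore
$$\|\Delta\|+\|S^{-1}\bar Z\|=O_p(\sqrt{N/n}),\qquad R=O_p(N).\tag{5.1}$$

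The first diagonal entry of $S$ has mean $Ee_1^2\le K$, so $\liminf K\ge1/(2c_2)$. Also $\theta_N'M\theta_N\le K\|M\|$ and $(\Delta'M\theta_N)^2\le K\Delta'M^2\Delta$. Thus (2.2) gives, for some $c>0$ and all large $n$,
$$\tau\ge(m/L)K\|M\|\sqrt N\ge c\sqrt N.\tag{5.2}$$

**Proof of Lemma 3.1.** The definition of $u_i$ gives
$$\sum_i(1-u_i)Z_i=0,\qquad \sum_iu_i=\sum_iu_i^2=R.$$
Any feasible weights in (2.1) satisfy $\sum_iw_i(1+u_i)=1$. By the arithmetic-geometric mean inequality, $\prod_i mw_i(1+u_i)\le1$. Hence
$$\ell\ge2\sum_i\log(1+u_i).$$
On the other hand, the weights $w_i=(1-u_i)/(m-R)$ are positive and feasible. Hence
$$\ell\le-2\sum_i\log(1-u_i)+2m\log(1-R/m)\le-2\sum_i\log(1-u_i)-2R.$$
For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le\frac23|x|^3$. Both bounds on $\ell$ are therefore within $\frac43\sum_i|u_i|^3$ of $R$. ∎

**Proof of Lemma 3.2.** Put $G=\max_{i\le m}|P_N'(X_i)S^{-1}\bar Z|$, so that $|u_i|\le|e_i|G$. By (5.1), $G=O_p(N/\sqrt n)$. Since
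$$|e_i|\le A+\|P_N(X_i)\|\,\|\theta_N\|=O(\sqrt N),$$
we have $\max_i|u_i|=O_p(\sqrt{N^3/n})=o_p(1)$. So Lemma 3.1 applies with probability tending to one.

Let $J$ be the number of $i\le m$ with $|e_i|>3A$. As $|\varepsilon_i|\le2A$, each such $i$ satisfies $|r(X_i)-P_N'(X_i)\theta_N|>A$. This difference has second moment $b^2$, so $EJ\le mb^2/A^2$ by Markov's inequality. Separating these indices from the others gives
$$\sum_i|u_i|^3\le3AGR+J\max_i|u_i|^3=O_p(N^2/\sqrt n)+o_p(1)\,mb^2.$$
By (C1), $N^2/\sqrt n=o(\sqrt N)$. ∎

**Proof of Lemma 3.3.** For $i>m$, let $W_i=Y_iP_N(X_i)-\theta_N$. These vectors are independent and centered. Their covariance is $V=\Omega-\theta_N\theta_N'$, where
$$\Omega=E\{Y^2P_N(X)P_N'(X)\}\preceq KI,$$
because $E(Y^2\mid X)\le K$. Since $\hat\theta_N-Y_iP_N(X_i)=\Delta-W_i$,
$$\hat R-R=\frac{2m}{L(L-1)}\sum_{m<i<k\le n}W_i'MW_k-\frac{2m}{L}\sum_{i>m}\Delta'MW_i.\tag{5.3}$$
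Given the first subsample, the summands are centered and pairwise uncorrelated. The conditional mean of $\hat R$ is therefore $R$, and its conditional variance is
$$\frac{2m^2}{L(L-1)}\operatorname{tr}(MVMV)+\frac{4m^2}{L}\Delta'MVM\Delta.\tag{5.4}$$
Now $\Delta'MVM\Delta\le K\Delta'M^2\Delta-(\Delta'M\theta_N)^2$, and
$$\begin{aligned}\operatorname{tr}(MVMV)&=\|M^{1/2}\Omega M^{1/2}\|_F^2-2\theta_N'MVM\theta_N-(\theta_N'M\theta_N)^2\\&\le(N+1)K^2\|M\|^2-(\theta_N'M\theta_N)^2.\end{aligned}$$
Thus (5.4) is at most $2\tau^2$. ∎

**Proof of Theorem 3.1.** Let $t$ be $\tau$ or $\sqrt2\,\tau$, and fix $0<z<z_\alpha$. By Lemma 3.2 and (5.2), with probability tending to one,
$$|\ell-R|\le(z_\alpha-z)t+mb^2.$$
If in addition $|\hat R-R|\le zt$, then $\hat R+z_\alpha t\ge R\ge0$ and
$$\hat R-z_\alpha t\le\ell_*\le\hat R+z_\alpha t+2mB_N^2.$$
Since $\ell_*\ge0$, this places $\theta$ in $\hat C_n(\hat R,t)$. Consequently,
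$$\Pr\{\theta\notin\hat C_n(\hat R,t)\}\le\Pr(|\hat R-R|>zt)+o(1).\tag{5.5}$$
For $t=\sqrt2\,\tau$, Lemma 3.3 and the conditional Chebyshev inequality bound the right side by $z^{-2}+o(1)$. Let $z\uparrow z_\alpha$. ∎

**Proof of Lemma 3.4.** We use the following form of the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1 and the subsequent remarks). If a martingale difference array satisfies $\sum_kED_k^4\to0$ and $\sum_kE(D_k^2\mid\mathcal F_{k-1})\to v$ in probability, with $v\ge0$ constant, then $\sum_kD_k$ converges to the centered normal law with variance $v$.

For $1\le k\le L$, put
$$\xi_k=M^{1/2}W_{m+k},\qquad \Gamma=E\xi_k\xi_k',\qquad a=(L-1)M^{1/2}\Delta,\qquad y_k=\sum_{i<k}\xi_i-a.$$
Then $\|\xi_k\|^2=O(N)$, $\|\Gamma\|=O(1)$, and $\|a\|^2=O(nN)$. By (5.3), $(\hat R-R)/\tau$ is the sum of the martingale differences $D_k=h\,\xi_k'y_k$, where $h=2m/\{L(L-1)\tau\}$. By (5.2), $h^2=O(n^{-2}N^{-1})$.

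For $H=I$ or $H=\Gamma$, expand
$$y_k'Hy_k=a'Ha+\sum_{i<k}\xi_i'H\xi_i+2\sum_{i<j<k}\xi_i'H\xi_j-2\sum_{i<k}a'H\xi_i.$$
Each sum has uncorrelated terms, and $\operatorname{tr}(H\Gamma H\Gamma)=O(N)$. The three sums therefore have variances $O(nN^2)$, $O(n^2N)$, and $O(n^2N)$. Hence $y_k'Hy_k$ has mean $O(nN)$ and standard deviation $O(n\sqrt N)$, uniformly in $k$.

It follows that $\sum_kE(D_k^2\mid\mathcal F_{k-1})=h^2\sum_ky_k'\Gamma y_k$ has standard deviation $O(N^{-1/2})$. Its mean is $\operatorname{Var}(\hat R)/\tau^2\to v$. Finally, $(\xi_k'y_k)^4\le\|\xi_k\|^2\|y_k\|^2(\xi_k'y_k)^2$ gives
$$\sum_kED_k^4\le O(h^4N)\sum_kE\|y_k\|^4=O(N/n)\to0.$$
Both conditions hold. ∎

**Proof of Theorem 3.2.** Let $\zeta$ be standard normal with density $\varphi$, and fix $0<z<z_\alpha$. For $C>0$, let $q_n$ be the supremum of $\Pr(|\hat R-R|>z\tau\mid M,\Delta)$ over $c_1I\preceq M\preceq c_2I$ and $\|\Delta\|^2\le CN/n$.

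Choose values of $(M,\Delta)$ that attain $q_n$ within $1/n$. By Lemma 3.3, every subsequence has a further subsequence on which $\operatorname{Var}(\hat R)/\tau^2$ converges to some $v\in[0,2]$. Lemma 3.4 then gives $\limsup q_n\le\Pr(\sqrt2\,|\zeta|>z)$. Letting $C\to\infty$, and using (C3), (5.1), and Mills' inequality, we obtain with $s=z/\sqrt2$
$$\limsup_n\Pr(|\hat R-R|>z\tau)\le\Pr(|\zeta|>s)\le\frac{2s\varphi(s)}{s^2}\le\frac{4\varphi(1)}{z^2}<\frac1{z^2}.$$
Apply (5.5) with $t=\tau$, and let $z\uparrow z_\alpha$. ∎

**Proof of Proposition 4.1.** We first bound $R$ from below. Let $\Sigma=ES$. Since $e_1^2=O(N)$ and $Ee_1^2=O(1)$, we have $E\|Z_1\|^4=O(N^3)$. Thus $E\|S-\Sigma\|_F^2=O(N^3/n)\to0$, and so $\|\Sigma\|=O(1)$. The variable
$$m\|\bar Z\|^2-\operatorname{tr}S=\frac1m\sum_{\substack{i,k\le m\\ i\ne k}}Z_i'Z_k$$
has second moment at most $2\operatorname{tr}\Sigma^2=O(N)$. By the eigenvalue bounds on $S$, there is a $c'>0$ such that $R\ge m\|\bar Z\|^2/\|S\|\ge c'N$ with probability tending to one.

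By (2.2) and (5.1), $\tau=O_p(\sqrt N)$. Lemmas 3.2 and 3.3 now yield
$$\hat R/2\pm z_\alpha t=\{1/2+o_p(1)\}R,\qquad \ell_*=\{1+o_p(1)\}(R+mb^2).$$
So, with probability tending to one, the limits of the region are defined and $\ell_*$ exceeds the lower one.

In case (i), $R=O_p(N)$ gives $\ell_*\le4mB_N^2$ with probability tending to one, so the upper limit is respected too. In case (ii), $\ell_*=\{1+o_p(1)\}R$, whereas the upper limit is $\{1/2+o_p(1)\}R$. ∎

**Proof of the assertions in Example 4.1.** Condition (C2) is clear. Here $e_i=\varepsilon_i$, so $ES=I$ and $E\|S-I\|_F^2=O(N^2/n)$. Hence $\|M-I\|=o_p(1)$ uniformly, and (C3) holds with $c_1=1/2$ and $c_2=2$.

At $\theta=0$ we have $K=1$ and $V=I$. The ratio of (5.4) to $\tau^2$ then lies between $2\lambda_{\min}(M)^2/\|M\|^2$ and 2, so it tends to 2 in probability.

The same bound shows that every limit $v$ in Lemma 3.4 is at least $1/8$. The subsequence argument used for Theorem 3.2 therefore gives, for each $\eta>0$,
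$$\limsup_n\Pr(|\hat R-R|\le\eta\tau)\le\Pr(|\zeta|\le\sqrt8\,\eta).$$
Because $B_N=0$, coverage by $\hat C_n(\hat R,\tau/\sqrt m)$ implies $|\ell-\hat R|\le z_\alpha\tau/\sqrt m$. Also $\ell-R=o_p(\tau)$ by Lemma 3.2 and (5.2). The coverage probability is thus at most $\Pr(|\hat R-R|\le\eta\tau)+o(1)$. Let $\eta\downarrow0$. ∎
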